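\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{assum}[thm]{Assumption}
\newtheorem*{probC}{Problem $(\mathcal{C}_{f,g})$}
\newtheorem*{probI}{Problem $(\mathcal{I})$}
\newtheorem*{probN}{Problem $(\mathcal{I}_N)$}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\title{\Large\bf Global well-posedness of inverse stochastic control\\ from occupation densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
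\maketitle

\begin{abstract}
We consider the recovery of a time-independent running cost and a terminal cost in a finite horizon stochastic control problem with quadratic control penalty. The state space is a torus of any dimension, the uncontrolled dynamics is a smooth, nondegenerate and reversible diffusion, the control enters through the noise coefficient, and the initial density is positive and of class $C^{2,\alpha}$. The only data are the time-averaged density and the terminal density of the optimal state. We prove that the map from costs in $C^{\alpha}\times C^{2,\alpha}$, taken modulo constants, to these data is a diffeomorphism onto the set of \emph{all} pairs of positive probability densities of class $C^{2,\alpha}$. Thus existence, uniqueness and stability hold globally, with no smallness or compatibility condition and no compactness assumption on the class of costs. The main step is an a priori estimate of the costs in terms of the data. As consequences, the suboptimality gap of any control with such densities has a unique minimizer, and smooth costs can be estimated consistently from samples of the state without time labels.
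\end{abstract}

\section{Introduction}\label{sec:1}

An \emph{inverse optimal control} problem asks for a criterion under which an observed behavior is optimal. The subject goes back to Kalman \cite{kal}, who treated linear quadratic systems. For nonlinear deterministic systems, the uniqueness of the cost is studied by Jean and Maslovskaya \cite{jm}. For Markov decision processes, the problem was posed by Ng and Russell \cite{nr}, and Cao, Cohen and Szpruch \cite{ccs} describe what an entropy regularized policy reveals about the reward. Many algorithms use only visitation frequencies: they look for a cost whose optimal policy reproduces those of the expert. See Abbeel and Ng \cite{an}, Ziebart et al.\ \cite{zie}, Ho and Ermon \cite{he}, and, for linearly solvable models, Dvijotham and Todorov \cite{dt}.

For diffusions, Nakano \cite{nak1} considered the criterion
\begin{equation}\label{eq:1.1}
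 \E\left[g(X(T))+\int_0^T\left(f(X(t))+\theta|u(t)|^2\right)dt\right]
\end{equation}
(with $f$ allowed to depend on time) and asked whether the inverse problem is well-posed in Hadamard's sense. He proved uniqueness and stability of the number $\theta$ when $f$ and $g$ are known. The existence requirement was set aside there, and the case of unknown $f$ or $g$ was left open. In \cite{nak2,nak3} he takes the costs as unknowns and minimizes the \emph{suboptimality gap}, the excess of the observed cost over the optimal one. These papers identify the minimal gap through a Schr\"odinger-type problem. Their general existence results assume that the class of costs is compact, and uniqueness of the minimizing cost is not obtained in general.

Our first aim is to establish all three of Hadamard's requirements when both $f$ and $g$ are unknown functions. We work on the torus $\T^d$, $d\ge1$, with linearly solvable dynamics
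\[
 dX(t)=b(X(t))dt+\sigma(X(t))\big(u(t)dt+dW(t)\big).
\]
We assume that the uncontrolled diffusion is smooth, nondegenerate and reversible, and that the initial density is positive and $C^{2,\alpha}$. This class is narrower than that of \cite{nak1}, and some restriction is necessary (Example \ref{ex:3.1}). Our choice of data is suggested by the gap. It involves $f$ and $g$ only through their integrals against the \emph{occupation density} of $X$, that is, the time average of its marginal densities, and against its terminal density. Theorem \ref{thm:3.2} states that every pair of positive $C^{2,\alpha}$ probability densities is the pair of occupation and terminal densities for exactly one $(f,g)\in C^{\alpha}\times C^{2,\alpha}$, up to constants. Moreover, this cost depends smoothly on the pair.

Uniqueness follows from a convexity argument of Lasry--Lions type \cite{ll}. The substance of the theorem is existence. The costs are the Lagrange multipliers of a Schr\"odinger bridge whose occupation density is prescribed, and we have to show that these multipliers exist as regular functions. In the ergodic problem the cost is given by an explicit formula in terms of the stationary density; see, e.g., \cite{btg}. On a finite horizon, a single density averages a continuum of unknown marginals, and the variational problem yields only integral bounds.

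We are not aware of an earlier global existence theorem for this problem. The classical Schr\"odinger problem, with constraints at the end points only, is surveyed by L\'eonard \cite{leo}. Carlier and Laborde \cite{cl} solve the multi-marginal Schr\"odinger system by combining local inversion with a priori bounds, and we follow this general plan. Prescribing the marginals at all times leads to time-dependent multipliers; see Baradat \cite{bar} and \cite{bro}. Equilibrium analogues of our question are the inverse problems of classical and quantum statistical mechanics, treated by Chayes, Chayes and Lieb \cite{ccl} and, in dimension one, by M\'ehats and Pinaud \cite{mp}.

The new part of the proof is a self-improving bound. Let $\Lambda$ be the supremum norm of the forward and backward value functions. A martingale argument shows that these functions are large only on very small sets, uniformly in $\Lambda$. Next, the occupation constraint produces a supersolution of the underlying Schr\"odinger operator which is bounded above and below by \emph{powers} of $\Lambda$, rather than by exponentials. Together these facts give $\Lambda\le C\sqrt\Lambda$. The tools are classical: Barta's inequality \cite{barta}, Nash's argument \cite{nash}, and an iteration on shrinking time intervals in the manner of Moser \cite{mos}.

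Our second aim is to draw consequences for estimation. In our setting the gap has a unique minimizer over the whole space of costs, even for non-optimal and non-Markovian behavior, provided that its two densities are positive and $C^{2,\alpha}$. Hence a smoothed empirical gap can be minimized with no constraint on the cost, and the minimizer is consistent when the true cost and the initial density are smooth.

Section \ref{sec:2} formulates the problem. Section \ref{sec:3} proves the well-posedness, given an a priori estimate which is established in Section \ref{sec:4}. Section \ref{sec:5} treats estimation, and Section \ref{sec:6} lists open questions.

\section{Problem formulation}\label{sec:2}

Fix $d\ge1$ and $\alpha\in(0,1)$. All function spaces are over $\T^d$. We write $D$ for the Euclidean gradient and $v_\pm=\max(\pm v,0)$. Let $W$ be a $d$-dimensional standard Brownian motion and $X(0)$ an independent $\T^d$-valued random variable. Let $\mathcal U$ be the class of $\R^d$-valued processes $u$, progressively measurable for the augmented filtration of $(X(0),W)$, with $\E\int_0^T|u(t)|^2dt<\infty$. The state equation is
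\begin{equation}\label{eq:2.1}
 dX(t)=b(X(t))dt+\sigma(X(t))\big(u(t)dt+dW(t)\big).
\end{equation}
The following is assumed throughout, except in Example \ref{ex:3.1}.

\begin{assum}\label{assum:2.1}
\begin{enumerate}[\rm (i)]
\item The functions $b:\T^d\to\R^d$ and $\sigma:\T^d\to\R^{d\times d}$ are smooth, and $\sigma(x)$ is invertible for all $x$.
\item There is a probability measure $\pi=\varrho\,dx$, with $\varrho$ smooth and positive, such that
\[
 \cL v:=\tfrac12\mathrm{tr}(\sigma\sigma^{\mathsf T}D^2v)+b\cdot Dv=\frac1{2\varrho}\mathrm{div}(\varrho\,\sigma\sigma^{\mathsf T}Dv).
\]
\item The law of $X(0)$ is $\mu_0\pi$ with $\mu_0\in\cP$, where $\cP$ is the set of strictly positive $\mu\in C^{2,\alpha}$ with $\int\mu\,d\pi=1$.
\end{enumerate}
\end{assum}

For example, one may take $\sigma$ to be the identity and $b$ any smooth gradient. Densities, the norms $\|\cdot\|_r$ and the pairing $\langle\cdot,\cdot\rangle$ always refer to $\pi$. We put $\nabla=\sigma^{\mathsf T}D$, so that $-\langle\cL v,v\rangle=\frac12\|\nabla v\|_2^2$.

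Multiplying \eqref{eq:1.1} by a positive number does not change the optimal control, so $\theta$ has to be normalized when $f$ and $g$ are both unknown. We take $\theta=1/2$. By a linear time change, which preserves Assumption \ref{assum:2.1}, we also take $T=1$. Constants added to $f$ or $g$ play no role, and the space of costs is
\[
 \cD=\left\{(f,g)\in C^\alpha\times C^{2,\alpha}:\ \langle f,1\rangle=\langle g,1\rangle=0\right\}.
\]

\begin{probC}
Minimize over $u\in\mathcal U$
\[
 J[u;f,g]=\E\left[g(X(1))+\int_0^1\Big(f(X(t))+\frac12|u(t)|^2\Big)dt\right].
\]
\end{probC}

Let $H=-\cL+f$, a self-adjoint operator on $L^2(\pi)$, and let $P_t=e^{-tH}$. The quadratic form of $H$ is $\cE(\eta)=\int(\frac12|\nabla\eta|^2+f\eta^2)d\pi$. Define
\[
 q(t)=P_te^{-g},\qquad p(t)=P_t\big(\mu_0/q(1)\big),\qquad V(t)=-\log q(1-t).
\]
By Schauder theory \cite{kry}, $p$ and $q$ are positive elements of $C^{1+\alpha/2,2+\alpha}([0,1]\times\T^d)$ which depend smoothly on $(f,g)$. The function $V$ solves
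\begin{equation}\label{eq:2.2}
 \partial_tV+\cL V-\tfrac12|\nabla V|^2+f=0,\qquad V(1)=g.
\end{equation}
It\^o's formula gives, for every $u\in\mathcal U$,
\begin{equation}\label{eq:2.3}
 J[u;f,g]=J^*(f,g)+\frac12\E\int_0^1|u(t)+\nabla V(t,X(t))|^2dt,
\end{equation}
where $J^*(f,g)=\langle V(0),\mu_0\rangle$. So the feedback $-\nabla V$ is the unique optimal control.

By Girsanov's theorem, the law of the optimal state has the density
\begin{equation}\label{eq:2.4}
 p(0,X(0))\exp\Big(-\int_0^1f(X(t))dt\Big)q(0,X(1))
\end{equation}
with respect to the law of the stationary uncontrolled diffusion. Its marginal density at time $t$ is $m(t)=p(t)q(1-t)$. Its occupation density $\nu$ and terminal density $\mu_1$ therefore satisfy
\begin{equation}\label{eq:2.5}
 \nu=\int_0^1p(t)q(1-t)dt,\qquad \mu_1=p(1)q(0),\qquad \mu_0=p(0)q(1).
\end{equation}
This defines a smooth map $F:\cD\to\cP^2$, $F(f,g)=(\nu,\mu_1)$. Here $\cP$ is regarded as an open subset of a closed affine subspace of $C^{2,\alpha}$.

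\begin{probI}
Given $(\nu,\mu_1)\in\cP^2$, find $(f,g)\in\cD$ with $F(f,g)=(\nu,\mu_1)$.
\end{probI}

\section{Well-posedness}\label{sec:3}

For general controlled diffusions, the problem is not well-posed.

\begin{ex}\label{ex:3.1}
On $\T^2$ let $dX_1=u\,dt+dW_1$ and $dX_2=dW_2$, with $X(0)$ uniformly distributed. The $x_2$-marginals of $\nu$ and $\mu_1$ are uniform for every control, so existence fails. Adding a function of $x_2$ to $f$ or to $g$ does not change the optimal control, so uniqueness fails as well.
\end{ex}

Our main result is the following.

\begin{thm}\label{thm:3.2}
Let Assumption $\ref{assum:2.1}$ hold.
\begin{enumerate}[\rm (i)]
\item The map $F:\cD\to\cP^2$ is a $C^\infty$ diffeomorphism. In particular, $(\mathcal I)$ has exactly one solution for every $(\nu,\mu_1)\in\cP^2$.
\item If $\mu_0$, $\nu$ and $\mu_1$ are of class $C^\infty$, then so are $f$ and $g$.
\item For each $M>0$ there is $C=C(M,b,\sigma,\alpha)$ with the following property. If $F(f^i,g^i)=(\nu^i,\mu_1^i)$, $i=1,2$, and the $C^{2,\alpha}$ norms of $\log\mu_0$, $\log\nu^i$, $\log\mu_1^i$ are at most $M$, then
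\begin{equation}\label{eq:3.1}
 \|f^1-f^2\|_{H^{-1}}+\|g^1-g^2\|_2\le C\left(\|\nu^1-\nu^2\|_{H^1}+\|\mu_1^1-\mu_1^2\|_2\right).
\end{equation}
\end{enumerate}
\end{thm}

In the proofs, $C$ and $c$ denote positive constants whose values may change from one occurrence to the next. We begin with uniqueness and stability for bounded costs.

\begin{lem}\label{lem:3.3}
The inequality \eqref{eq:3.1} holds for any two costs in $\cD$, with a constant depending only on $b,\sigma,\alpha$ and on bounds for $\|f^i\|_{C^\alpha}$, $\|g^i\|_{C^{2,\alpha}}$ and $\|\log\mu_0\|_{C^{2,\alpha}}$. In particular, $F$ and its derivative at every point are injective.
\end{lem}

\begin{proof}
Put $v=V^1-V^2$, $\delta f=f^1-f^2$, $\delta g=g^1-g^2$ and $e^2=\int_0^1\|\nabla v\|_2^2dt$. Apply \eqref{eq:2.3} to each cost with the optimal control of the other, and add. This gives
\begin{equation}\label{eq:3.2}
 \langle\delta f,\nu^2-\nu^1\rangle+\langle\delta g,\mu_1^2-\mu_1^1\rangle=\frac12\int_0^1\langle|\nabla v|^2,m^1+m^2\rangle dt\ge c\,e^2.
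\end{equation}
By \eqref{eq:2.2}, $\partial_tv+\delta f=-\cL v+\frac12\nabla(V^1+V^2)\cdot\nabla v$. Let $v^\circ=v-\langle v,1\rangle$. Then $v^\circ$ has norm at most $Ce$ in $L^2(0,1;H^1)$, and $\partial_tv^\circ+\delta f$ has norm at most $Ce$ in $L^2(0,1;H^{-1})$. Integrating against a smooth probability density supported in $(0,1)$, we get $\|\delta f\|_{H^{-1}}\le Ce$. Thus $\partial_tv^\circ$ has norm at most $Ce$ in $L^2(0,1;H^{-1})$. The embedding of $L^2(0,1;H^1)\cap H^1(0,1;H^{-1})$ into $C([0,1];L^2)$ yields $\|\delta g\|_2=\|v^\circ(1)\|_2\le Ce$. Combining these bounds with \eqref{eq:3.2} proves \eqref{eq:3.1}. Passing to the limit in difference quotients gives the same inequality for the derivative of $F$.
\end{proof}

Set $\kappa=1+1/d$ and $\gamma=d+1$, so that $1-1/\kappa=1/\gamma$. We use the Sobolev inequality $\|\eta\|_{2\kappa}^2\le C(\|\nabla\eta\|_2^2+\|\eta\|_2^2)$. We also use Picone's identity: for positive $\chi\in C^2$ and $\eta\in H^1$,
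\begin{equation}\label{eq:3.3}
 \cE(\eta)=\frac12\int\chi^2|\nabla(\eta/\chi)|^2d\pi+\int\eta^2\,\frac{H\chi}{\chi}\,d\pi.
\end{equation}

\begin{lem}\label{lem:3.4}
Suppose that $\chi\in C^2$ satisfies $1\le\chi\le K$ and $(H+n)\chi\ge0$ for some $n\ge0$. Then, with $C$ depending only on $b$ and $\sigma$,
\begin{gather}
 \|\eta\|_{2\kappa}^2\le CK^2\big(\cE(\eta)+(n+1)\|\eta\|_2^2\big),\label{eq:3.4}\\
 \|P_t\|_{\infty\to\infty}\le Ke^{nt},\qquad \|P_t\|_{1\to\infty}\le CK^{2\gamma+2}t^{-\gamma}e^{(n+1)t}.\label{eq:3.5}
\end{gather}
\end{lem}

\begin{proof}
For \eqref{eq:3.4}, apply \eqref{eq:3.3} and the Sobolev inequality to $\eta/\chi$. Since $P_t\chi\le e^{nt}\chi$, the norm of $P_t$ on $L^\infty$, and by symmetry on $L^1$, is at most $Ke^{nt}$. Let $y(t)=\|e^{-(n+1)t}P_t\eta\|_2^2$. By \eqref{eq:3.4} and interpolation between $L^1$ and $L^{2\kappa}$,
\[
 y'\le-cK^{-2}y^{1+1/\gamma}(K\|\eta\|_1)^{-2/\gamma}.
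\]
Hence $y(t)\le CK^{2\gamma+2}t^{-\gamma}\|\eta\|_1^2$. The last bound in \eqref{eq:3.5} follows by duality and the semigroup property.
\end{proof}

We next rewrite \eqref{eq:2.5}. Let $\lambda$ be the lowest eigenvalue of $H$ and $\varphi=e^U\in C^{2,\alpha}$ a positive eigenfunction. Then
\begin{equation}\label{eq:3.6}
 f=\lambda+\cL U+\tfrac12|\nabla U|^2.
\end{equation}
Put
\[
 \cA=\cL+\nabla U\cdot\nabla=\frac{1}{2\varrho\varphi^2}\mathrm{div}(\varrho\varphi^2\sigma\sigma^{\mathsf T}D\,\cdot\,),\qquad
 \tilde p(t)=e^{\lambda t}\frac{p(t)}{\varphi},\quad\tilde q(t)=e^{\lambda t}\frac{q(t)}{\varphi}.
\]
The functions $\tilde p$ and $\tilde q$ evolve under the Markov semigroup $e^{t\cA}$, and
\begin{equation}\label{eq:3.7}
 e^{\lambda-2U}\mu_0=\tilde p(0)\tilde q(1),\qquad e^{\lambda-2U}\mu_1=\tilde p(1)\tilde q(0).
\end{equation}
Let $I_p(t)=\int_0^t\tilde p(s)ds$, so that $\cA I_p(t)=\tilde p(t)-\tilde p(0)$, and define $I_q$ likewise. Splitting the integral in \eqref{eq:2.5} at $t=1/2$ and integrating by parts, we find
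\begin{equation}\label{eq:3.8}
\begin{aligned}
 e^{\lambda-2U}\nu=\Pi&:=I_p(\tfrac12)\tilde q(\tfrac12)+I_q(\tfrac12)\tilde p(\tfrac12)\\
 &\quad+\int_0^{1/2}\big(I_p(t)\cA\tilde q(1-t)+I_q(t)\cA\tilde p(1-t)\big)dt.
\end{aligned}
\end{equation}
The point of this formula is that every factor in $\Pi$ solves an elliptic equation with bounded right-hand side.

\begin{lem}\label{lem:3.5}
Consider a family of costs for which $U$, $\tilde p(0)$ and $\tilde q(0)$ are bounded in $L^\infty$. Let $l\ge1$ and $j\ge0$ be integers.
\begin{enumerate}[\rm (i)]
\item The functions $\cA^j\tilde p(t)$ and $\cA^j\tilde q(t)$, $t\in[1/2,1]$, are bounded in $L^\infty$.
\item If $U$ is bounded in $C^{l,\alpha}$, these functions are bounded in $C^{l+1,\alpha}$.
\item If $U$, $\tilde p(0)$ and $\tilde q(0)$ are bounded in $C^{l,\alpha}$, then $\Pi$ is bounded in $C^{l+1,\alpha}$.
\end{enumerate}
\end{lem}

\begin{proof}
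Lemma \ref{lem:3.4}, applied to $H-\lambda$ with $\chi=\varphi/\min\varphi$, bounds $e^{\cA/4}$ from $L^2$ to $L^\infty$. The operator $\cA$ is self-adjoint and nonpositive on $L^2(\varphi^2\pi)$, so (i) follows from the spectral theorem.

If $U$ is bounded in $C^{l,\alpha}$, we have the Schauder estimates
\[
 \|v\|_{C^{i+1,\alpha}}\le C\big(\|\cA v\|_{C^{i-1,\alpha}}+\|v\|_\infty\big),\qquad 1\le i\le l,
\]
together with $\|v\|_{C^\alpha}\le C(\|\cA v\|_\infty+\|v\|_\infty)$. Applying them repeatedly to (i) gives (ii).

The norm of $e^{t\cL}$ from $C^{l-1,\alpha}$ to $C^{l,\alpha}$ is at most $Ct^{-1/2}$ for $t\le1$. Duhamel's formula and Gronwall's lemma then show that $e^{t\cA}$, $t\le1$, is bounded on $C^{l,\alpha}$. So in (iii) the functions $\cA I_p(t)$ and $\cA I_q(t)$ are bounded in $C^{l,\alpha}$. The Schauder estimate bounds $I_p(t)$ and $I_q(t)$ in $C^{l+1,\alpha}$, and (iii) follows from (ii).
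\end{proof}

The following estimate is the core of the paper. It is proved in Section \ref{sec:4}.

\begin{prop}\label{prop:3.6}
For each $M>0$ there is $C=C(M,b,\sigma,\alpha)$ with the following property. If $F(f,g)=(\nu,\mu_1)$ and the $C^{2,\alpha}$ norms of $\log\mu_0$, $\log\nu$, $\log\mu_1$ are at most $M$, then $\|f\|_{C^\alpha}+\|g\|_{C^{2,\alpha}}\le C$. Moreover, $\|U\|_{C^{2,\alpha}}\le C$ under the normalization $\|\varphi\|_2=1$.
\end{prop}

\begin{proof}[Proof of Theorem $\ref{thm:3.2}$]
Step (i). Let $\mathbb B=C^{2,\alpha}/\R$. The map $U\mapsto\cL U+\frac12|\nabla U|^2$ is a smooth diffeomorphism from $\mathbb B$ onto $C^\alpha/\R$. Indeed, it is bijective because the positive eigenfunction exists and is unique up to a factor. Its derivative $\cA$ is an isomorphism between these spaces by the Fredholm alternative. The logarithm is a smooth diffeomorphism from $\cP$ onto $\mathbb B$. By \eqref{eq:3.7} and \eqref{eq:3.8}, $F$ is represented in these coordinates by the smooth map $G:\mathbb B^2\to\mathbb B^2$,
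\[
 G(U,g)=(2U,\,U-g)+\mathcal K(U,g),\qquad\mathcal K(U,g)=(\log\Pi,\,\log\tilde p(1)).
\]
The first term is a linear isomorphism.

Let $(U,g)$ range over a bounded set. Choose representatives with mean zero, and the additive constant in $f$ so that $\lambda=0$. Then $\log\tilde q(0)=-g-U$ is bounded in $C^{2,\alpha}$. Since $e^{t\cA}$ is Markov, $\log\tilde q$ is bounded, and by \eqref{eq:3.7} so is $\log\tilde p$. By Lemma \ref{lem:3.5} (ii) and \eqref{eq:3.7}, $\tilde p(0)$ is bounded in $C^{2,\alpha}$. Lemma \ref{lem:3.5} with $l=2$ now shows that $\mathcal K(U,g)$ is bounded in $(C^{3,\alpha})^2$. Thus $\mathcal K$ maps bounded sets to relatively compact sets.

Step (ii). The derivative of a compact differentiable map is a compact operator \cite[Proposition 8.2]{dei}. Hence the derivative of $G$ is a Fredholm operator of index zero. It is injective by Lemma \ref{lem:3.3}. So $G$ is a local diffeomorphism, and its range is open.

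Suppose that $G(U_i,g_i)$ converges. By Proposition \ref{prop:3.6}, $(U_i,g_i)$ is bounded. Along a subsequence $\mathcal K(U_i,g_i)$ converges, and then so does $(U_i,g_i)$. Thus the range is also closed, and it equals $\mathbb B^2$. Since $G$ is injective by Lemma \ref{lem:3.3}, assertion (i) follows.

Step (iii). Let the three densities be smooth, and suppose that $U\in C^{l,\alpha}$ for some $l\ge2$. By Lemma \ref{lem:3.5} (ii) and \eqref{eq:3.7}, $\tilde p(0),\tilde q(0)\in C^{l,\alpha}$. By Lemma \ref{lem:3.5} (iii) and \eqref{eq:3.8}, $U\in C^{l+1,\alpha}$. So $U$ and $\tilde q(0)$ are smooth, which proves assertion (ii). Assertion (iii) follows from Proposition \ref{prop:3.6} and Lemma \ref{lem:3.3}.
\end{proof}

We can now minimize the suboptimality gap of \cite{nak1,nak2} over all of $\cD$.

\begin{cor}\label{cor:3.7}
Let $u\in\mathcal U$ be any control whose occupation and terminal densities $\nu$ and $\mu_1$ belong to $\cP$. Let $u^*$ be the optimal control for $(f^*,g^*)=F^{-1}(\nu,\mu_1)$. Then $(f^*,g^*)$ is the unique minimizer over $\cD$ of
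\[
 \Phi(f,g)=J[u;f,g]-J^*(f,g),
\]
and
\[
 \min_{\cD}\Phi=\frac12\E\int_0^1|u(t)|^2dt-\frac12\E\int_0^1|u^*(t)|^2dt.
\]
Thus $u^*$ is the unique control of least energy with these two densities, and $u$ is optimal for some cost in $\cD$ if and only if $u=u^*$.
\end{cor}

\begin{proof}
The controls $u$ and $u^*$ have the same densities, so $J[u;f,g]-J[u^*;f,g]$ equals the displayed difference of energies for every $(f,g)$. It remains to minimize $J[u^*;f,g]-J^*(f,g)$. This quantity is nonnegative, and it vanishes exactly when $u^*$ is optimal for $(f,g)$. In that case $F(f,g)=(\nu,\mu_1)$, that is, $(f,g)=(f^*,g^*)$. The last assertions follow from the uniqueness of the optimal control.
\end{proof}

This also answers, in our setting, the existence question for the weight $\theta$ studied in \cite{nak1}. Given $(f,g)\in\cD\setminus\{0\}$, the data $(\nu,\mu_1)$ arise from \eqref{eq:1.1} for some $\theta>0$ if and only if $F^{-1}(\nu,\mu_1)$ is a positive multiple of $(f,g)$. The multiple is then $1/(2\theta)$.

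\section{A priori estimate}\label{sec:4}

Here we prove Proposition \ref{prop:3.6}. All constants depend only on $M,b,\sigma,\alpha$, unless stated otherwise. We keep $\langle f,1\rangle=0$. Adding a constant to $g$ multiplies $q$ and divides $p$ by the same number, so we may assume instead of $\langle g,1\rangle=0$ that
\begin{equation}\label{eq:4.1}
 \langle\log p(0),1\rangle=\langle\log q(0),1\rangle.
\end{equation}
The goal is to bound
\[
 \Lambda=\max\Big\{2,\ \sup_{0\le t\le1}\|\log p(t)\|_\infty,\ \sup_{0\le t\le1}\|\log q(t)\|_\infty\Big\}.
\]
We start from an integral bound, which comes from duality.

\begin{lem}\label{lem:4.1}
We have $\|\log p(0)\|_1+\|\log q(0)\|_1\le C$.
\end{lem}

\begin{proof}
For a triple $\mathbf n=(n_0,n_1,\bar n)$ of $C^2$ probability densities put
\[
 \ell(\mathbf n)=\langle V(0),n_0\rangle-\langle g,n_1\rangle-\langle f,\bar n\rangle.
\]
Call $\mathbf n$ \emph{$K$-admissible} if its components take values in $[1/K,K]$ and $\|\nabla\bar n\|_2\le K$. We claim that $\ell(\mathbf n)\le C_K$ for such triples.

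Take a smooth $\zeta:[0,1]\to[0,1]$ with $\zeta(0)=1$ and support in $[0,1/(4K^2)]$. Set
\[
 n(t)=\zeta(t)e^{t\cL}n_0+\zeta(1-t)e^{(1-t)\cL}n_1+\big(1-\zeta(t)-\zeta(1-t)\big)n_*,
\]
where $n_*$ is determined by $\int_0^1n(t)dt=\bar n$. Then $n_*$ is a probability density with $n_*\ge1/(2K)$, so $n\ge1/(2K)$. Since $\int_0^1\|\nabla e^{t\cL}n_i\|_2^2dt\le K^2$, the function $n_*$ is bounded in $H^1$. Hence $\partial_tn-\cL n$ is bounded in $L^2(0,1;H^{-1})$, and it has mean zero. By \eqref{eq:2.2} and the Poincar\'e and Young inequalities,
\begin{align*}
 \frac{d}{dt}\langle V,n\rangle&=\big\langle\tfrac12|\nabla V|^2-f,n\big\rangle+\langle V,\partial_tn-\cL n\rangle\\
 &\ge-\langle f,n\rangle-C_K\|\partial_tn-\cL n\|_{H^{-1}}^2.
\end{align*}
Integration over $[0,1]$ proves the claim.

Now $\ell(\mu_0,\mu_1,\nu)\ge0$, since this is half the energy of the optimal control. Let $\mathbf n=(n_0,n_1,1)$ with $1/2\le n_i\le3/2$. There are $\varepsilon>0$ and $K$, depending only on $M$ and $\sigma$, such that $(\mu_0,\mu_1,\nu)=\varepsilon\mathbf n+(1-\varepsilon)\mathbf n'$ with $\mathbf n'$ $K$-admissible. By linearity $\ell(\mathbf n)\ge-C$, and so $|\ell(\mathbf n)|\le C$. Since $V(0)=\log p(0)-\log\mu_0$ and $g=-\log q(0)$, we obtain
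\[
 |\langle\log p(0),n_0\rangle+\langle\log q(0),n_1\rangle|\le C.
\]
The choice $n_0=n_1=1$ and \eqref{eq:4.1} bound the two means. Finally, let one $n_i$ equal $1+(\eta-\langle\eta,1\rangle)/4$, with $\eta$ smooth and $|\eta|\le1$, and the other equal $1$. Taking the supremum over $\eta$ proves the lemma.
\end{proof}

For any $\xi(t)=P_t\xi(0)$ and $t>0$, the locality of $\cE$ gives
\begin{equation}\label{eq:4.2}
 \frac{d}{dt}\|\xi_\pm(t)\|_2^2=-2\cE(\xi_\pm(t)).
\end{equation}
The next lemma says that a positive solution cannot decrease quickly. No bound on $f$ enters.

\begin{lem}\label{lem:4.2}
Let $v(t)=P_tv(0)$ with $v(0)\in C^{2,\alpha}$ positive. For $n\ge0$ put $z_n=(\partial_tv+nv)_-$. Then $z_n\le|Hv|$, and $e^{nt}\|z_n(t)\|_2$ is nonincreasing on $(0,\infty)$.
\end{lem}

\begin{proof}
We have $z_n=(Hv-nv)_+\le|Hv|$. On $\{z_n>0\}$ we have $Hv/v>n$, so \eqref{eq:3.3} with $\chi=v(t)$ gives $\cE(z_n)\ge n\|z_n\|_2^2$. Apply \eqref{eq:4.2} to $\xi=\partial_tv+nv$.
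\end{proof}

We introduce two auxiliary solutions,
\[
 S(t)=p(t)+q(t),\qquad\Psi(t)=P_t\Big[\Big(1+\frac1{p(0)}+\frac1{q(0)}\Big)^{-1}\Big].
\]
Note that $0<\Psi\le\min(p,q)$.

\begin{lem}\label{lem:4.3}
There are $c_0>0$ and $k_0>1$ such that, with $\tau(k)=\exp(-\exp(c_0\sqrt{\log k}))$ and for all $k\ge k_0$,
\begin{align}
 \pi(\Psi(t)<e^{-k})&\le\tau(k),\qquad 1/4\le t\le1,\label{eq:4.3}\\
 \pi(S(t)>e^{k})&\le\tau(k),\qquad 0\le t\le3/4.\label{eq:4.4}
\end{align}
\end{lem}

\begin{proof}
Step (i). The function $w=-\log\Psi$ satisfies
\begin{equation}\label{eq:4.5}
 \partial_tw=\cL w-\tfrac12|\nabla w|^2+f.
\end{equation}
So $\langle w(t),1\rangle$ is nonincreasing, and by Lemma \ref{lem:4.1} it is at most $C$. Further, $\|\Psi(0)\|_2\le1$ and $\|\Psi(1/2)\|_2^2\le\langle m(1/2),1\rangle=1$. By the spectral theorem $\|\Psi(t)\|_2^2$ is convex in $t$, so $\|\Psi(t)\|_2\le1$ on $[0,1/2]$. It follows that, for $0\le t\le1/2$ and $r\ge1$,
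\begin{equation}\label{eq:4.6}
 \|w_-(t)\|_r\le Cr,\qquad\|w_+(t)\|_1\le C.
\end{equation}

Step (ii). Let $t\in[1/8,1]$, and let $\bar w=\int w(s)\zeta(ds)$ for a probability measure $\zeta$ on $[1/8,t]$. We show that
\begin{equation}\label{eq:4.7}
 \|w_+(t)\|_r\le C(\|\bar w_+\|_r+r),\qquad r\ge1.
\end{equation}
Let $k\ge1$ and $n=16k$. Since $|x|e^{-x/n}\le n(1+e^{-2x/n})$ for real $x$, Step (i) gives $\|H\Psi(1/n)\|_2\le2n$. By Lemma \ref{lem:4.2} with $v=\Psi$, the function $\rho_k=\int_{1/8}^1e^{ns}z_n(s)ds$ satisfies $\|\rho_k\|_2\le Ck$. Moreover,
\[
 e^{nt}\Psi(t)\ge e^{ns}\Psi(s)-\rho_k,\qquad1/8\le s\le t.
\]
Suppose that $\bar w(x)\le k$ and $\rho_k(x)\le e^k/2$. Then $w(s,x)\le k$ for some $s\in[1/8,t]$, so $e^{nt}\Psi(t,x)\ge e^k/2\ge1$. That is, $w(t,x)\le16k$. Therefore
\[
 \pi(w(t)>16k)\le\pi(\bar w>k)+Ce^{-k},
\]
which implies \eqref{eq:4.7}.

Step (iii). Now let $\zeta$ be a smooth probability density supported in $[1/8,1/4]$, and fix $r\ge1$. Put
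\begin{gather*}
 \bar w=\int\zeta(s)w(s)ds,\qquad R=\int\zeta'(s)w(s)ds,\\
 Q=r^2+\|w_+(1)\|_r+\|\bar w\|_r+\|R\|_r.
\end{gather*}
Averaging \eqref{eq:4.5} and using Jensen's inequality, we get $f\ge-R-\cL\bar w+\frac12|\nabla\bar w|^2$. With \eqref{eq:2.2}, this shows that $Y=V-\bar w$ satisfies
\begin{equation}\label{eq:4.8}
 (\partial_t+\cL-\nabla V\cdot\nabla)Y\le R-\tfrac12|\nabla Y|^2.
\end{equation}
Let $X$ be the optimal state, and write
\[
 Y_t=Y(t,X(t)),\quad A=\int_0^1|\nabla Y(t,X(t))|^2dt,\quad B=\int_0^1|R(X(t))|dt.
\]
Let $\mathcal M$ be the supremum of the absolute value of the martingale part of $Y_t$. The total quadratic variation of this martingale is $A$. By \eqref{eq:4.8} and It\^o's formula,
\[
 \tfrac12A\le Y_0-Y_1+B+\mathcal M,\qquad\sup_t(-Y_t)\le-Y_1+B+2\mathcal M.
\]
By \eqref{eq:2.5}, $V(0)=-\log q(1)\le w(1)$ and $-V(1)=\log\mu_1-\log p(1)\le C+w(1)$. The densities $\mu_0$, $\mu_1$ and $\nu$ are bounded. Hence $(Y_0)_+$, $(Y_1)_-$ and $B$ have norms at most $CQ$ in $L^r(\mathbb P)$. By the Burkholder--Davis--Gundy inequality,
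\[
 \|\mathcal M\|_{L^r(\mathbb P)}\le Cr\|A\|_{L^r(\mathbb P)}^{1/2}\le\tfrac14\|A\|_{L^r(\mathbb P)}+Cr^2.
\]
We conclude that
\begin{equation}\label{eq:4.9}
 \|A\|_{L^r(\mathbb P)}+\big\|\sup_t\,(Y_t)_-\big\|_{L^r(\mathbb P)}\le CQ.
\end{equation}

By \eqref{eq:2.4} and reversibility, $X(1-\cdot)$ is the optimal state of the problem in which $p$ and $q$ are interchanged. The function $\Psi$ is unchanged by this. So \eqref{eq:4.9} also holds with $Y$ replaced by $\hat Y(t)=-\log p(t)-\bar w$. Put $Z=Y+\hat Y=-\log m-2\bar w$. H\"older's inequality on the path space gives
\begin{equation}\label{eq:4.10}
 \int_0^1\!\!\int m\,|\nabla Z|^2(1+Z_-)^{r-1}d\pi\,dt\le(CQ)^r.
\end{equation}

Step (iv). We use the occupation density to turn \eqref{eq:4.10} into an unweighted estimate. Fix a smooth convex $\beta$ on $[0,\infty)$ with $\beta=0$ on $[0,1]$, $0\le\beta'\le1$ and $\beta(y)\ge y-2$. Define $\tilde w(x)$ by
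\[
 \int_0^1\beta(y(t,x))dt=1,\qquad y=e^{-Z-2\tilde w}=m\,e^{2(\bar w-\tilde w)}.
\]
By convexity, $\int_0^1y\beta'(y)dt\ge1$ at any solution. So $\tilde w$ is uniquely defined and of class $C^1$. Since $y-2\le\beta(y)\le y$, we have $1\le\nu e^{2(\bar w-\tilde w)}\le3$. Therefore $|\tilde w-\bar w|\le C$ and $y\le Cm$.

Differentiating the definition gives $\int_0^1y\beta'(y)(\nabla Z+2\nabla\tilde w)dt=0$. By Jensen's inequality,
\[
 |\nabla\tilde w|^2\le C\int_0^11_{\{y>1\}}\,m\,|\nabla Z|^2dt.
\]
On $\{y>1\}$ we have $\tilde w_+\le Z_-$. Hence \eqref{eq:4.10} yields
\[
 \int|\nabla\tilde w|^2(1+\tilde w_+)^{r-1}d\pi\le(CQ)^r.
\]
Also $\|1+\tilde w_+\|_r\le CQ$. The Sobolev inequality applied to $(1+\tilde w_+)^{r/2}$ now gives
\begin{equation}\label{eq:4.11}
 \|\bar w_+\|_{\kappa r}\le CQ,
\end{equation}
with $C$ independent of $r$ and $\zeta$.

Step (v). For $j\ge0$ put
\[
 s_j=\tfrac14-2^{-j-3},\qquad Q_j=1+\sup_{s_j\le t\le1}\|w_+(t)\|_{\kappa^j}.
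\]
By \eqref{eq:4.6}, and \eqref{eq:4.7} with $\zeta$ the Dirac mass at $1/8$, we have $Q_0\le C$. Take $r=\kappa^j$ and $\zeta$ supported in $[s_j,s_{j+1}]$ with $\int|\zeta'|ds\le C2^j$. Since $\kappa\le2$, \eqref{eq:4.6} gives $Q\le C8^jQ_j$. By \eqref{eq:4.11} and \eqref{eq:4.7}, $Q_{j+1}\le C8^jQ_j$. Thus $Q_j\le\exp(C_1(j+1)^2)$ for some constant $C_1$.

Given a large $k$, choose the largest $j$ with $\exp(C_1(j+1)^2)\le k/e$. Then $j\ge c\sqrt{\log k}$, and Markov's inequality gives $\pi(w(t)>k)\le\exp(-\kappa^j)$ for $t\in[1/4,1]$. This is \eqref{eq:4.3}.

Finally, $S(t)\Psi(1-t)\le m(t)+m(1-t)$, and the right-hand side has integral $2$. So for $t\le3/4$,
\[
 \pi(S(t)>e^k)\le2e^{-k/2}+\tau(k/2).
\]
After decreasing $c_0$ and increasing $k_0$, we obtain \eqref{eq:4.4}.
\end{proof}

We now derive bounds in terms of $\Lambda$. Comparison with $p$ gives $e^{-2\Lambda}\le P_t1\le e^{2\Lambda}$ for $t\le1$. Consequently
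\begin{equation}\label{eq:4.12}
 P_t1\le e^{2\Lambda(1+t)}\quad(t\ge0),\qquad H\ge-2\Lambda.
\end{equation}
The function $(H+3\Lambda)^{-1}1=\int_0^\infty e^{-3\Lambda t}P_t1\,dt$ takes values in $[e^{-5\Lambda},e^{2\Lambda}]$. So Lemma \ref{lem:3.4} applies with $K=e^{7\Lambda}$ and $n=3\Lambda$, and
\begin{equation}\label{eq:4.13}
 \|P_t\|_{1\to\infty}\le e^{C\Lambda},\qquad1/32\le t\le1.
\end{equation}
The occupation constraint allows us to replace these exponentials by powers.

\begin{lem}\label{lem:4.4}
The hypothesis of Lemma $\ref{lem:3.4}$ holds with $K\le C\Lambda^3$ and $n\le C\Lambda^3$.
\end{lem}

\begin{proof}
Step (i). Let $v$ be $p$ or $q$. We claim that
\begin{equation}\label{eq:4.14}
 |\partial_t\log v(t,x)|\le L:=C\Lambda^3,\qquad1/4\le t\le1,\ x\in\T^d.
\end{equation}
By \eqref{eq:4.12} and the spectral theorem, $\|Hv(1/32)\|_2\le e^{C\Lambda}$. Since $\partial_tv+nv$ evolves under $P_t$, we have $z_n(t)\le P_{1/16}z_n(t-1/16)$. Lemma \ref{lem:4.2} and \eqref{eq:4.13} then give $z_n(t)\le e^{C\Lambda-n/32}$ for $t\in[1/8,1]$, with $C$ independent of $n$. Take $n$ to be a large constant multiple of $\Lambda$. Then $z_n\le e^{-\Lambda}\le v$. Hence, for each $x$, the positive function $\omega(t)=e^{(n+1)t}v(t,x)$ is nondecreasing on $[1/8,1]$. This gives the lower bound in \eqref{eq:4.14}.

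The formula $v(z)=P_{1/32}e^{-(z-1/32)H}v(0)$ extends $\omega$ holomorphically to $\mathrm{Re}\,z>1/32$. By \eqref{eq:4.12} and \eqref{eq:4.13}, $|\omega(z)|\le e^{C\Lambda}$ for $1/16\le\mathrm{Re}\,z\le2$. Fix $t\in[1/4,1]$, and expand $\omega$ on $[t-1/8,t]$ in rescaled Chebyshev polynomials, with coefficients $c_j$.

By monotonicity, $|c_j|\le2\omega(t)$. If a function is holomorphic and bounded by $B$ in the Bernstein ellipse of parameter $\rho$, its coefficients satisfy $|c_j|\le2B\rho^{-j}$ \cite[Theorem 8.1]{tre}. The ellipse with $\rho=2$ lies in the strip above, and $\omega(t)\ge e^{-\Lambda}$. Hence $|c_j|\le2\omega(t)e^{C\Lambda}2^{-j}$. The derivative of the $j$-th Chebyshev polynomial is bounded by $j^2$ on $[-1,1]$, so
\[
 \omega'(t)\le C\omega(t)\sum_{j\ge1}j^2\min\{1,e^{C\Lambda}2^{-j}\}\le C\Lambda^3\omega(t).
\]
This proves \eqref{eq:4.14}.

Step (ii). From now on let $n$ be an even integer with $L+18\Lambda\le n\le C\Lambda^3$. By \eqref{eq:4.14}, $(H+n)v(t)\ge0$ for $t\in[1/4,1]$. For $t\in[0,1/2]$ put
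\[
 v^\sharp(t)=(H+n)^{-1}v(t)=\int_0^\infty e^{-ns}v(t+s)ds.
\]
This is a positive $C^2$ function with $(H+n)v^\sharp(t)\ge0$. We have
\begin{align*}
 q(1-t)p^\sharp(t)&=\int_0^{1/4}e^{-ns}\frac{q(1-t)}{q(1-t-s)}\,m(t+s)ds\\
 &\quad+q(1-t)\int_{1/4}^\infty e^{-ns}p(t+s)ds.
\end{align*}
By \eqref{eq:4.14}, the quotient lies in $[e^{-Ls},e^{Ls}]$. By \eqref{eq:4.12} and the choice of $n$, the last term is at most $1$. Thus
\begin{equation}\label{eq:4.15}
 e^{-2}\int_t^{t+1/n}m(s)ds\le q(1-t)p^\sharp(t)\le\nu+1.
\end{equation}
The same holds for $p(1-t)q^\sharp(t)$, with $m(1-s)$ in place of $m(s)$. Define
\[
 \chi=\sum_{j=0}^{n/2-1}\Big[\sqrt{q(1-j/n)\,p^\sharp(j/n)}+\sqrt{p(1-j/n)\,q^\sharp(j/n)}\Big].
\]
For positive $v_1,v_2\in C^2$, concavity of the geometric mean gives
\[
 \frac{\cL\sqrt{v_1v_2}}{\sqrt{v_1v_2}}\le\frac12\Big(\frac{\cL v_1}{v_1}+\frac{\cL v_2}{v_2}\Big).
\]
So each summand is a supersolution, and $(H+n)\chi\ge0$. By \eqref{eq:4.15}, $\chi\le Cn$ and $\chi^2\ge e^{-2}\nu\ge c$. A constant multiple of $\chi$ has the required properties.
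\end{proof}

\begin{lem}\label{lem:4.5}
We have $\Lambda\le C$.
\end{lem}

\begin{proof}
We may assume that $\Lambda$ exceeds any given constant. Let $K$ and $n$ be as in Lemma \ref{lem:4.4}, and put $k=\exp((\log\Lambda)^{1/4})$. For every fixed $a>0$, as $\Lambda\to\infty$,
\begin{equation}\label{eq:4.16}
 \frac{\log\Lambda}{k}\to0,\qquad\frac{k}{\sqrt\Lambda}\to0,\qquad\Lambda^a\tau(k)\to0,\qquad e^{ak}\tau(\sqrt\Lambda)\to0.
\end{equation}

Step (i). Let $s\in[1/4,1/2]$, and let $h$ satisfy $0\le s+h\le5/8$. We show that
\begin{equation}\label{eq:4.17}
 S(t+h)\le2e^{2k}\min\{p(t),q(t)\},\qquad s+1/4\le t\le1.
\end{equation}
For $t\ge s$, the function $\xi(t)=S(t+h)-e^{2k}\Psi(t)$ evolves under $P_t$, and $\|\xi(s)\|_2\le e^{C\Lambda}$. For $t\in[s,s+1/8]$, Lemma \ref{lem:4.3} gives $\pi(\xi(t)>0)\le2\tau(k)$. By H\"older's inequality and \eqref{eq:3.4},
\[
 \|\xi_+\|_2^2\le(2\tau(k))^{1/\gamma}\|\xi_+\|_{2\kappa}^2\le C\tau(k)^{1/\gamma}K^2\big(\cE(\xi_+)+(n+1)\|\xi_+\|_2^2\big).
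\]
Since $K,n\le C\Lambda^3$, \eqref{eq:4.16} implies $\cE(\xi_+)\ge\Lambda^2\|\xi_+\|_2^2$ on this interval. By \eqref{eq:4.2}, $\|\xi_+(s+1/8)\|_2\le e^{C\Lambda-\Lambda^2/8}$. For $t\in[s+1/4,1]$, \eqref{eq:4.13} then gives
\[
 \xi(t)\le P_{t-s-1/8}\,\xi_+(s+1/8)\le e^{-\Lambda}.
\]
Both $\Psi(t)$ and $e^{-\Lambda}$ are at most $\min\{p(t),q(t)\}$, so \eqref{eq:4.17} follows.

Step (ii). By \eqref{eq:2.5}, $S(0)\le C/\min\{p(1),q(1)\}$. Take $s=1/2$, $t=1$ and $h\in[-1/2,0]$ in \eqref{eq:4.17}. We get $S(t')S(0)\le Ce^{2k}$ for all $t'\in[1/2,1]$. On the other hand,
\[
 c\le\nu\le2\int_0^{1/2}S(t)S(1-t)dt.
\]
Multiply by $S(0)$ and write $y(t)=\|S(t)\|_\infty$. This gives
\begin{equation}\label{eq:4.18}
 y(0)\le Ce^{2k}\int_0^{1/2}y(t)dt.
\end{equation}

Step (iii). We show that $y$ decays too quickly for \eqref{eq:4.18} to hold unless $y(0)$ is small compared with $e^\Lambda$. Let $\delta=e^{-5k}$. By \eqref{eq:4.16}, $(n+1)\delta\le1$ and $eK\le e^k$. So $\|P_s\|_{\infty\to\infty}\le e^k$ for $s\le\delta$. For $t\le3/4$ we have
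\[
 S(t)\le e^{\sqrt\Lambda}+y(t)1_{\{S(t)>e^{\sqrt\Lambda}\}}.
\]
Apply $P_\delta$, and use \eqref{eq:3.5}, \eqref{eq:4.4} and \eqref{eq:4.16}:
\[
 y(t+\delta)\le e^{k+\sqrt\Lambda}+CK^{2\gamma+2}\delta^{-\gamma}\tau(\sqrt\Lambda)\,y(t)\le e^{k+\sqrt\Lambda}+\tfrac12y(t).
\]
By induction,
\begin{equation}\label{eq:4.19}
 y(t)\le e^k\,2^{-\lfloor t/\delta\rfloor}y(0)+2e^{2k+\sqrt\Lambda},\qquad0\le t\le3/4.
\end{equation}
Inserting this into \eqref{eq:4.18} gives $y(0)\le Ce^{-2k}y(0)+Ce^{4k+\sqrt\Lambda}$, whence $y(0)\le Ce^{4k+\sqrt\Lambda}$. By \eqref{eq:4.19}, $y\le Ce^{5k+\sqrt\Lambda}$ on $[0,3/4]$. The choice $s=h=1/4$ in \eqref{eq:4.17} gives $y(t+1/4)\le2e^{2k}y(t)$ for $t\in[1/2,3/4]$. Altogether,
\[
 p(t),\,q(t)\le B:=e^{2\sqrt\Lambda},\qquad0\le t\le1.
\]

Step (iv). By \eqref{eq:2.5}, $p(0)\ge c/B$ and $p(1)\ge c/B$. For $t\in[0,1]$ we therefore have $p(1-t)\le CB^2p(0)$. Applying $P_t$, we get $p(1)\le CB^2p(t)$, and so $p(t)\ge cB^{-3}$. The same holds for $q$. Hence $\Lambda\le6\sqrt\Lambda+C$, which bounds $\Lambda$.
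\end{proof}

\begin{proof}[Proof of Proposition $\ref{prop:3.6}$]
Step (i). We bound $U=\log\varphi$, where $\|\varphi\|_2=1$. By Lemma \ref{lem:4.5} and \eqref{eq:4.12}, $\lambda\ge-C$. Integrating \eqref{eq:3.6} gives $\frac12\|\nabla U\|_2^2=-\lambda$. Thus $|\lambda|+\|\nabla U\|_2\le C$. By \eqref{eq:4.13}, $\varphi=e^\lambda P_1\varphi\le C$. Since $\|\varphi\|_2=1$, it follows that $\pi(\varphi\ge1/2)\ge c$.

So $U$ is bounded on a set of measure at least $c$, and Poincar\'e's inequality gives $\|U\|_2\le C$. For $\varepsilon\in(0,1)$, using $P_11\ge c$ and \eqref{eq:4.13},
\[
 \varphi\ge e^\lambda\varepsilon\big(P_11-P_11_{\{\varphi<\varepsilon\}}\big)\ge e^\lambda\varepsilon\big(c-C|\log\varepsilon|^{-2}\big).
\]
A small fixed $\varepsilon$ gives $\varphi\ge c$. Hence $U$, $\log\tilde p$ and $\log\tilde q$ are bounded on $[0,1]\times\T^d$.

Step (ii). By Lemma \ref{lem:3.5} (i), each factor $v$ occurring in \eqref{eq:3.8} satisfies $\|v\|_\infty+\|\cA v\|_\infty\le C$. We use two standard estimates for a uniformly elliptic equation $\mathrm{div}(aDv)=h$ with $v$ and $h$ bounded. If $a$ is bounded, then $v$ is bounded in $C^{\alpha'}$ for some $\alpha'\in(0,\alpha]$. If $a$ is bounded in $C^{\alpha'}$ for a given $\alpha'\in(0,1)$, then $v$ is bounded in $C^{1,\alpha'}$. See \cite[Theorems 8.24 and 8.32]{gt}. We take $a=\varrho\varphi^2\sigma\sigma^{\mathsf T}$.

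The first estimate bounds $\Pi$ in $C^{\alpha'}$. Since $2U=\lambda+\log\nu-\log\Pi$, it bounds $U$ in $C^{\alpha'}$. The second then bounds $U$ in $C^{1,\alpha'}$, and so in $C^\alpha$. Applied once more, it bounds $U$ in $C^{1,\alpha}$.

By Lemma \ref{lem:3.5} (ii) and \eqref{eq:3.7}, $\tilde p(0)$ and $\tilde q(0)$ are bounded in $C^{1,\alpha}$. Lemma \ref{lem:3.5} (iii) with $l=1$ bounds $\Pi$, and hence $U$, in $C^{2,\alpha}$. Finally, \eqref{eq:3.6} bounds $f$ in $C^\alpha$, and \eqref{eq:3.7} bounds
\[
 g=U-\lambda+\log\tilde p(1)-\log\mu_1
\]
in $C^{2,\alpha}$. Subtracting the mean of $g$ completes the proof.
\end{proof}

\section{Numerical method}\label{sec:5}

Suppose that we observe $N$ independent copies $\xi_1,\ldots,\xi_N$ of the optimal state at an independent time which is uniformly distributed on $[0,1]$. These times are not recorded. We also observe $N$ independent copies $\xi_1',\ldots,\xi_N'$ of the terminal state. No values of the control are needed. Let $k_h(x,y)$ be the kernel of $e^{h\cL}$ with respect to $\pi$, and put
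\[
 \nu_N=\frac1N\sum_{j=1}^Nk_h(\xi_j,\cdot),\qquad\mu_{1,N}=\frac1N\sum_{j=1}^Nk_h(\xi_j',\cdot).
\]

\begin{probN}
Minimize $\langle f,\nu_N\rangle+\langle g,\mu_{1,N}\rangle-J^*(f,g)$ over $(f,g)\in\cD$.
\end{probN}

This is a convex problem, because $J^*$ is an infimum of affine functions. Each evaluation of $J^*$ requires the solution of one linear parabolic equation.

\begin{thm}\label{thm:5.1}
Let Assumption $\ref{assum:2.1}$ hold. For every sample and every $h>0$, the problem $(\mathcal I_N)$ has a unique solution $(f_N,g_N)$. If $\mu_0$ and the true cost $(f,g)\in\cD$ are of class $C^\infty$, and $h=N^{-1/(2d+6)}$, then
\[
 \|f_N-f\|_{C^\alpha}+\|g_N-g\|_{C^{2,\alpha}}=O_{\mathbb P}\big(N^{-1/(2d+6)}\big).
\]
\end{thm}

\begin{proof}
We have $(\nu_N,\mu_{1,N})\in\cP^2$. By Theorem \ref{thm:3.2}, these are the densities of some control. The objective of $(\mathcal I_N)$ differs by a constant from the gap of that control. By Corollary \ref{cor:3.7}, its unique minimizer is $F^{-1}(\nu_N,\mu_{1,N})$.

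Put $l=d+4$, so that $H^l\subset C^{2,\alpha}$. Expand in eigenfunctions of $-\cL$, with eigenvalues $\lambda_i$. By Weyl's law,
\[
 \E\|\nu_N-e^{h\cL}\nu\|_{H^l}^2\le\frac{C\|\nu\|_\infty}{N}\sum_i(1+\lambda_i)^le^{-2h\lambda_i}\le\frac{C}{N}h^{-l-d/2}\le Ch^2.
\]
Since $\nu$ is smooth, $\|e^{h\cL}\nu-\nu\|_{H^l}\le Ch$. The same bounds hold for $\mu_1$. The result follows because $F^{-1}$ is Lipschitz near $(\nu,\mu_1)$.
\end{proof}

We have not tried to optimize this rate, and we do not analyze the discretization of $(\mathcal I_N)$.

\section{Conclusion}\label{sec:6}

We considered reversible, nondegenerate, linearly solvable control problems on a torus, with a positive $C^{2,\alpha}$ initial density. For these problems, the occupation and terminal densities form a global coordinate system on the space of time-independent costs modulo constants. Existence, uniqueness and stability therefore hold with both cost functions unknown, and the suboptimality gap can be minimized without restricting the costs to a compact class.

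Several cases are not covered. Reversibility is used in the spectral arguments and in the time reversal of Lemma \ref{lem:4.3}. We do not know whether Theorem \ref{thm:3.2} holds for an arbitrary drift, or for penalties that are not matched to the noise. A deterministic initial state and the state space $\R^d$ would both require weighted spaces. For underactuated systems, Example \ref{ex:3.1} shows that a controllability condition would have to be added.

\end{document}
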